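# Universality thresholds for elliptically distributed dependent chance constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** In this paper, we ask what a linear joint chance constraint can look like below its convexity threshold. The model is that of Nguyen and Lisser: elliptical rows, a Gumbel–Hougaard copula with a decision-dependent parameter $1/\kappa(x)$, and a compact convex domain $Q\not\ni0$. We take $p\ge1/2$, means of Mahalanobis norm at most $m$, and a common marginal $F$ with a smooth positive density. If $p<F(m)$, every closed subset of $Q$ is the feasibility set of some instance, even under their curvature condition on $\kappa$ with an arbitrarily large constant. For normal rows and convex $\kappa$, the level $F(m)$ is exact when $\dim Q\ge8$, and 8 cannot be lowered. Its risk is then within a factor $e^2$ of the risk at the known convexity threshold. For normal rows with convex or constant $\kappa$, including independent rows, we also find the exact level at which holes of each positive dimension appear.

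**Keywords** Chance constraints · Gumbel–Hougaard copula · Elliptical distributions · Universality · Morse theory

**Mathematics Subject Classification** 90C15 · 90C26 · 58E05

## 1 Introduction

### 1.1 Chance constraints with a decision-dependent copula

Our starting point is the problem

$$\min\ c^Tx\quad\text{subject to}\quad \mathbb P\{Vx\le D\}\ge p,\quad x\in Q. \tag{1}$$

Throughout, $n\ge2$, the set $Q\subset\mathbb R^n\setminus\{0\}$ is nonempty, compact and convex, and $1/2\le p<1$. The rows $v_1,\dots,v_K$ of $V$ are elliptical, with locations $\mu_i$ and positive definite scale matrices $\Sigma_i$. The variables $(v_i-\mu_i)^Tx/\sqrt{x^T\Sigma_ix}$ have a common distribution function $F$.

Nguyen and Lisser [12] join these variables by a Gumbel–Hougaard copula with parameter $1/\kappa(x)$, where $\kappa:Q\to(0,1]$. The probability in (1) becomes

$$\Pi(x)=\exp\Big\{-\Big[\sum_{i=1}^K\big(-\log F(g_i(x))\big)^{1/\kappa(x)}\Big]^{\kappa(x)}\Big\},\qquad g_i(x)=\frac{D_i-\mu_i^Tx}{\sqrt{x^T\Sigma_ix}}, \tag{2}$$

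and the feasibility set is $Feasi(Q)=\{x\in Q:\Pi(x)\ge p\}$.

We take (2), with $\kappa$ continuous, as the definition of an instance. For $\kappa\equiv1$, it describes independent rows. For other $\kappa$, we do not assert that a single matrix law produces the prescribed copula at every $x$. An instance is **of class $m$**, where $m\ge0$, if $\mu_i^T\Sigma_i^{-1}\mu_i\le m^2$ for all $i$.

### 1.2 Shape of the feasibility set

Henrion [5] gave conditions for the connectedness of probabilistic constraint sets. In [6], he described the one-row case, where $F(m)$ appears as a compactness threshold. Henrion and Strugarek [7] introduced $r$-decreasing densities and proved convexity for independent rows at high levels. Cheng et al. [3] treated elliptical rows with a fixed Archimedean copula. Minoux and Zorgati [11] refined the normal case. Van Ackooij and Malick [17] and Laguel et al. [8] obtained thresholds for nonlinear constraints.

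Nguyen and Lisser [12] let the copula vary with $x$; see also [13]. Suppose that the density $f$ of $F$ is such that $t^{r+1}f(t)$ decreases beyond some $t_r$, with $r>1$. Under boundedness assumptions, they prove convexity when

$$p>p^*=F\Big(\max\Big\{\frac{r+1}{r-1}\,m,\ t_r\Big\}\Big)\qquad\text{and}\qquad \nabla^2\kappa\succeq\omega\,\nabla\kappa\nabla\kappa^T, \tag{3}$$

for an explicit constant $\omega$. Their statement uses $\lambda_{\min}(\Sigma_i)^{-1/2}\|\mu_i\|$ in place of $m$. Applying their Lemma 1 in the variable $\Sigma_i^{1/2}x$ gives the stronger form (3). For normal rows, $F=\Phi$, and optimizing over $r$ gives

$$p^*=\Phi(t^*),\qquad t^*=\tfrac12\big(m+\sqrt{m^2+8}\big). \tag{4}$$

The closest work to ours is that of Zhang and Lisser [18]. They found best thresholds for the generalized concavity of a single $g_i$. They also point out that the feasibility set may remain convex below these thresholds. Their optimality statement therefore concerns a method of proof.

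We ask how far the threshold can be lowered if convexity is weakened to any restriction at all on the shape of the feasibility set. The answers are as follows, for $F$ with a smooth positive density.

- For $p<F(m)$, only closedness survives. Every closed subset of $Q$ occurs, whatever constant $\omega$ is imposed in (3) (Theorem 1).
- For $p\ge F(m)$, convex $\kappa$ and the tail condition above, there are no holes above a dimension that depends only on $F$ and $m$ (Theorem 2).
- For normal rows, we find the exact threshold in every dimension $d\ge2$, on domains whose affine hull avoids the origin (Theorem 3). Over all convex $\kappa$, it equals $\Phi(m)$ precisely when $d\ge8$. Moreover, $1-\Phi(m)<e^2(1-p^*)$ (Corollary 1).
- For normal rows and constant $\kappa$, we find the corresponding thresholds for universality up to homeomorphism (Theorem 4).

To our knowledge, thresholds of this kind have not been determined before.

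Section 2 studies the curvature of one row. Section 3 counts the negative curvatures of the joint constraint and converts the count into topology. Section 4 contains the examples and the main theorems.

## 2 Elliptical constraints and their curvature

### 2.1 Preliminaries

We use four classical results. The symbol $\check H^j$, $j\ge0$, denotes reduced Čech cohomology with integer coefficients, taken to be zero for the empty set.

**Proposition 1 (Whitney; Theorem 2.29, [10])** *Every closed subset of $\mathbb R^n$ is the zero set of a nonnegative $C^\infty$ function.*

**Proposition 2 ([2, 9])** *Let $R$ be smooth on a compact domain $Q'$ with smooth boundary. Suppose that $R$ has no critical point on $\partial Q'$, and that $R$ and $R|_{\partial Q'}$ have only nondegenerate critical points. Let $r_0$ be a regular value of both. Then, up to homotopy, $Q'$ is obtained from $\{R\le r_0\}$ by attaching one cell for each of the following points of value greater than $r_0$:*

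- *the interior critical points of $R$;*
- *the critical points of $R|_{\partial Q'}$ at which $\nabla R$ points inward.*

*The dimension of the cell is the Morse index of $R$ or of $R|_{\partial Q'}$, respectively.*

**Proposition 3 (Section 6.6, [15])** *If $X_1\supset X_2\supset\cdots$ are nonempty compact subsets of $\mathbb R^n$ and $\check H^j(X_i)=0$ for all $i$, then $\check H^j(\bigcap_iX_i)=0$.*

**Proposition 4 (Laplace's continued fraction; Pólya [14])** *Let $\phi=\Phi'$. For $t>0$,*

$$t+\frac{t}{t^2+2}\le\frac{\phi(t)}{1-\Phi(t)}\le t+\frac1t,\qquad \Phi(t)(1-\Phi(t))\ge\frac14e^{-2t^2/\pi}.$$

### 2.2 Reformulation of the constraint

**Assumption 1** $F$ is a marginal of a spherical law in every dimension, and it has a positive $C^\infty$ density $f$.

**Assumption 2** For some $r>1$, the function $t^{r+1}f(t)$ is nonincreasing for large $t$.

Assumption 1 is always in force, and Assumption 2 is invoked when needed. Both hold for the normal law and for Student laws with more than one degree of freedom.

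Put $\varepsilon=-\log p$, $y=-\log F$ and $L=-\log y$. Then

$$L'=\frac f{Fy}>0,\qquad \beta:=\frac{L''}{L'}=L'+\frac{f'}f-\frac fF. \tag{5}$$

For $t\in\mathbb R^K$ and $k>0$, let

$$H(t,k)=\sum_{i=1}^Ka_i,\qquad a_i=\Big(\frac{y(t_i)}{\varepsilon}\Big)^{1/k}.$$

A point $x\in Q$ is feasible if and only if $H(g(x),\kappa(x))\le1$. The auxiliary weights of [12] are $\alpha_i=a_i/H$. We have

$$\partial_{t_i}H=-\frac{a_iL'(t_i)}k,\qquad \partial_kH=-\frac1k\sum_ia_i\log a_i. \tag{6}$$

In particular, $\partial_kH\ge0$ wherever $H=1$.

Suppose that $K\ge2$ and that all $t_i>F^{-1}(p)$. Then $H(t,\cdot)$ increases from $0$ to $K$ with positive derivative. The equation $H=1$ thus defines a smooth function $k=\mathcal K(t)$, and

$$H(t,k)\le1\iff k\le\mathcal K(t). \tag{7}$$

### 2.3 Curvature of one row

Fix $k\in(0,1]$ and regard $a_i$ as a function of $x$ through $t_i=g_i(x)$. Dots denote derivatives in a direction $\nu\in\mathbb R^n$. For $t>m$, put

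$$B_m(t)=\frac1{L'(t)}\Big(\beta(t)+\frac2{t-m}\Big).$$

The next lemma is a pointwise form of the $(-r)$-concavity lemma of Cheng et al. [3].

**Lemma 1** *Consider a row of class $m$ at a point $x\ne0$.*

1. *If $g_i\ge0$ and $\dot g_i=0$, then $\dot a_i=0$ and $\ddot a_i\ge0$.*
2. *If $g_i>m$, then $\ddot a_i\ge\big(1-kB_m(g_i)\big)\,\dot a_i^2/a_i$.*

*Proof* Drop the index $i$. After a linear change of variables, $\Sigma=I$ and $\|\mu\|\le m$. Differentiation gives

$$\dot a=-\frac{aL'}k\dot g,\qquad \ddot a=\frac{\dot a^2}a-\frac{aL'}k\big(\beta\dot g^2+\ddot g\big). \tag{8}$$

Let $\nu_1=\nu^Tx/\|x\|$ and $\nu_2^2=\|\nu\|^2-\nu_1^2$. Replacing $\nu$ by $-\nu$ if necessary, assume $\nu_1\ge0$. Put $\zeta=-\|x\|\dot g$. Differentiating $g\|x\|=D-\mu^Tx$ twice yields

$$\zeta=g\nu_1+\mu^T\nu,\qquad \|x\|^2\ddot g=2\zeta\nu_1-g\nu_2^2.$$

This proves the first statement.

By (8), the second statement follows from $\ddot g\le2\dot g^2/(g-m)$, that is, from

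$$\frac{2\zeta}{g-m}\big((g-m)\nu_1-\zeta\big)\le g\nu_2^2.$$

The left side is nonpositive unless $0<\zeta<(g-m)\nu_1$. In that case,

$$\zeta\ge g\nu_1-m\sqrt{\nu_1^2+\nu_2^2}\ge(g-m)\nu_1-\frac{m\nu_2^2}{2\nu_1}.$$

The left side is then at most $m\nu_2^2\le g\nu_2^2$. □

## 3 Negative curvatures of the joint constraint

### 3.1 A bound for elliptical rows

Let $x\ne0$ satisfy $H(g(x),k)=1$. The **index** at $x$ is the largest dimension of a subspace of $\{\nu:\sum_i\dot a_i=0\}$ on which $\sum_i\ddot a_i$ is negative definite. Let $\iota(m,p,k)$ be its supremum over all $n$, $K$, all rows of class $m$, all $D\in\mathbb R^K$ and all such $x$.

Row $i$ is **regular** at $x$ if $g_i(x)>m$ and $kB_m(g_i(x))<1$.

**Lemma 2** *The index is at most the number of irregular rows.*

*Proof* Since $a_i\le1$ and $p\ge1/2$, every $g_i$ is nonnegative. Impose $\dot g_i=0$ for each irregular row. By Lemma 1, all $\ddot a_i$ are then nonnegative. □

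**Lemma 3** *Under Assumption 2, there is an integer $q$, depending only on $F$ and $m$, such that $\iota(m',p,k)\le q$ whenever $m\le m'\le m+1$, $p\ge F(m')$ and $0<k\le1$.*

*Proof* For large $t$, we have $f'/f\le-(r+1)/t$ with $r>1$. By (5), there is $T>m+1$ such that $B_{m'}<1$ on $[T,\infty)$ for all $m'\in[m,m+1]$. Since $L$ is smooth and $L'>0$, there is $\Lambda>0$ such that, for these $m'$,

$$B_{m'}(t)\big(L(t)-L(m')\big)\le\Lambda\qquad(m'<t\le T).$$

The condition $p\ge F(m')$ gives $a_i\ge\exp\{-(L(g_i)-L(m'))/k\}$. An irregular row has either $g_i\le m'$, or $m'<g_i<T$ and $1/k\le B_{m'}(g_i)$. In both cases $a_i\ge e^{-\Lambda}$. As $\sum_ia_i=1$, Lemma 2 gives the result with $q=\lfloor e^\Lambda\rfloor$. □

### 3.2 Estimates for the normal distribution

In Sections 3.2 and 3.3, $F=\Phi$. The key quantity is the Schwarzian derivative of $L$, namely $S=\beta'-\beta^2/2$. Write

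$$\lambda=\phi/\Phi,\qquad M=t+\lambda,\qquad P=t^2+2.$$

Then $\lambda'=-\lambda M$ and $\beta=L'-M$, so

$$2S=L'^2+\lambda^2-P,\qquad S'=L'^2(L'-M)-\lambda^2M-t. \tag{9}$$

**Lemma 4** *For $t>0$,*

$$L'\ge\frac{\phi}{1-\Phi}\ge t,\qquad 0\le\beta\le\frac1t,\qquad-\frac2{t^2}\le S<0,\qquad S'\le\frac3{2t}.$$

*Proof* **Lower bounds.** The derivative $M'=1-t\lambda-\lambda^2$ is the variance of a standard normal variable conditioned to be at most $t$. Hence $M$ increases, and

$$y(t)=\int_t^\infty\lambda\le\frac1{M(t)}\int_t^\infty\lambda M=\frac{\lambda(t)}{M(t)}.$$

Since $L'=\lambda/y$, this gives $\beta\ge0$.

Next, $-u\log u\le1-u$ gives $L'\ge\phi/(1-\Phi)$. By Proposition 4, $L'\ge t+t/P$. Therefore $L'^2\ge P-4/P$ and $S\ge-2/t^2$.

**Negativity of $S$ on $(0,1]$.** We use $z^{-2}-\sinh^{-2}z\le1/3$. This follows by differentiating $\coth z-1/z=\sum_{j\ge1}2z/(z^2+j^2\pi^2)$. With $z=y/2$, it reads

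$$y^{-2}\le\frac{\Phi}{(1-\Phi)^2}+\frac1{12}.$$

Put $W=\Phi(1-\Phi)$, and note that $(1-\Phi)^2\le W$. For all $t>0$, we obtain

$$L'^2+\lambda^2\le\frac{\phi^2}{W^2}\Big(\Phi+\frac{13}{12}(1-\Phi)^2\Big)\le\frac{\phi^2}{W^2}\Big(1-\frac{11}{12}W\Big). \tag{10}$$

By Pólya's inequality, it suffices to show that, for $s=t^2\in[0,1]$,

$$\frac\pi8(s+2)e^{-(4/\pi-1)s}+\frac{11}{48}e^{-2s/\pi}>1.$$

The first term is concave on $[0,1]$. The second is at least its tangent at $s=1/2$. The resulting lower bound is concave, so it is enough to check the endpoints. It exceeds $0.785+0.219$ at $s=0$ and $0.896+0.113$ at $s=1$.

**Negativity of $S$ on $[1,\infty)$.** Put $z=\sqrt P-t$ and $\Delta=Pz-t$. Since $t=1/z-z/2$, we have $\Delta=\frac32z+\frac14z^3$. Consequently, for all $t>0$,

$$\frac3{\sqrt P+t}\le\Delta\le\frac3{2t}. \tag{11}$$

Suppose that $S(t)\ge0$ at some $t\ge1$. Then $L'^2\ge P-\lambda^2$. Using (9) and $\beta\ge0$, we get

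$$S'\ge(P-\lambda^2)^{3/2}-MP-t\ge\Delta-\lambda P\Big(1+\frac{3\lambda}{2\sqrt P}\Big).$$

By (11), this is positive provided that

$$\lambda P(\sqrt P+t)\Big(1+\frac{3\lambda}{2\sqrt P}\Big)<3. \tag{12}$$

As $0.287<\lambda(1)<0.288$, the left side of (12) is less than $2.96$ at $t=1$. Its last factor decreases. The logarithmic derivative of the remaining product is

$$-M+\frac{2t}P+\frac1{\sqrt P}\le-1.287+\frac1{\sqrt2}+\frac1{\sqrt3}<0\qquad(t\ge1).$$

Thus (12) holds on $[1,\infty)$.

We have shown that $S'>0$ at every $t\ge1$ where $S\ge0$. After such a point, $S$ would be positive and increasing. However, (10) and Proposition 4 give $2S\le(t+1/t)^2/\Phi^2-P$, which tends to $0$. This is a contradiction.

**Upper bounds.** Now $L'<\sqrt P$, so $\beta\le\sqrt P-t\le1/t$. Finally, (9) and (11) give $S'\le\Delta\le3/(2t)$. □

Define $b:(0,\infty)\to(0,\infty)$ by

$$b\big(L(t)-L(m)\big)=\frac1{B_m(t)},\qquad t>m.$$

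**Lemma 5** *We have $b(0+)=0$, $b'(0+)=1/2$, $\ 1/2<b'\le1$ and $b''\ge-3/8$.*

*Proof* Put $\Gamma=\beta+2/(t-m)$, so that $b=L'/\Gamma$. By Lemma 4,

$$\Gamma\ge\frac2t,\qquad \Gamma'=S+\frac{\beta^2}2-\frac2{(t-m)^2}\le0.$$

The chain rule gives

$$b'=\frac{\beta\Gamma-\Gamma'}{\Gamma^2}=\frac12-\frac S{\Gamma^2},\qquad b''=\frac1{L'}\Big(-\frac{S'}{\Gamma^2}+\frac{2S\Gamma'}{\Gamma^3}\Big). \tag{13}$$

The inequalities follow from Lemma 4 and $S\Gamma'\ge0$. The limits follow because $\Gamma\to\infty$ as $t\downarrow m$. □

### 3.3 A sharp bound for normal rows

By Lemma 5, the equation $kB_m(t)=1$ has a unique root $\tau=\tau(m,k)>m$. Explicitly,

$$(\tau-m)\Big[\tau+\lambda(\tau)+\Big(\frac1k-1\Big)L'(\tau)\Big]=2. \tag{14}$$

The left side is strictly increasing in $\tau$, so the root is continuous in $(m,k)$. A row is regular exactly when $g_i>\tau$.

The number $\ell=L(\tau)-L(m)$ satisfies $b(\ell)=k$. Hence

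$$k\le\ell<2k,\qquad \ell/k\to2\quad\text{as }k\to0. \tag{15}$$

Our thresholds are

$$p_d(m,k)=\Phi\big(\tau(m,k)\big)^{d^k},\qquad d\ge2. \tag{16}$$

Above $p_d$, Lemma 2 bounds the index by $d-1$. To gain one more dimension, we compensate one irregular row by all the regular rows. This idea comes from the study of separable quasiconvex functions by Debreu and Koopmans [4].

**Lemma 6** *If $d\ge2$ and $p>p_d(m,k)$, then $\iota(m,p,k)\le d-2$.*

*Proof* Write $a_i=a_*e^{-u_i}$, where

$$a_*=\big(y(\tau)/\varepsilon\big)^{1/k},\qquad u_i=\big(L(g_i)-L(\tau)\big)/k.$$

The hypothesis means that $a_*>1/d$, so $\sum_ie^{-u_i}<d$. The irregular rows are those with $u_i\le0$. There are at most $d-1$ of them, and by Lemma 2 we may assume that there are exactly $d-1$.

Let row 1 be irregular, and write $e^{-u_1}=1+z$. Then

$$0\le z<1,\qquad \sum_{i\text{ regular}}e^{-u_i}<1-z.$$

Moreover, $u_1>-\log2>-\ell/k$, so $g_1>m$.

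Consider a direction with $\sum_i\dot a_i=0$ and with $\dot g_i=0$ for the other $d-2$ irregular rows. It suffices to show that $\sum_i\ddot a_i\ge0$. If $z=0$, this follows from Lemma 1. It also follows from Lemma 1 if there is no regular row, since then $\dot g_1=0$.

In the remaining case, put

$$v=\log(1+z),\qquad u=-\log(1-z),\qquad h(s)=b(\ell+ks)/k.$$

Thus $u_1=-v$, and every regular row has $u_i\ge u$. For these rows and for row 1, $1-kB_m(g_i)=1-1/h(u_i)$. Define $\rho_\pm$ by

$$h(u)=1+\rho_+u,\qquad h(-v)=1-\rho_-v.$$

Since $h(0)=1$ and $k\le1$, Lemma 5 gives $1/2\le\rho_\pm\le1$ and

$$\rho_--\rho_+=\int_0^1\big(h'(-sv)-h'(su)\big)\,ds\le\frac3{16}(u+v)\le\frac38u. \tag{17}$$

By Lemma 1 and the Cauchy–Schwarz inequality over the regular rows,

$$\sum_i\ddot a_i\ge\frac{\dot a_1^2}{a_*}\left[\frac{\rho_+u}{(1-z)(1+\rho_+u)}-\frac{\rho_-v}{(1+z)(1-\rho_-v)}\right].$$

Put $Y_-=(1+z)/v$ and $Y_+=(1-z)/u$. Comparing the reciprocals of its two fractions, we see that the bracket is nonnegative exactly when

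$$\frac{Y_-}{\rho_-}-\frac{Y_+}{\rho_+}\ge2. \tag{18}$$

Differentiation shows that $v\le2z(1+z)/(2+3z)$ and $u\ge2z/(2-z)$. Hence $Y_--Y_+\ge3-z/2$. Together with (17), this gives

$$Y_--\frac{\rho_-}{\rho_+}Y_+\ge Y_--Y_+-\frac34uY_+\ge3-\frac z2-\frac34(1-z)\ge\frac94.$$

As $\rho_-\le1$, inequality (18) follows. □

### 3.4 From curvature to topology

We return to a general $F$. The next proof follows the pattern of Andreotti and Frankel [1]. We sweep $Q$ by raising the right-hand sides at a fixed probability level, so that one index bound applies during the whole sweep.

**Lemma 7** *Consider an instance of class $m$ with convex $\kappa$, and an integer $q\ge0$. Suppose that for every $p'\in(p,1)$ there is $m'>m$ such that $\iota(m',p',k)\le q$ for all $k\in\kappa(Q)$. Then $\check H^j(Feasi(Q))=0$ for $j\ge q+1$. If $\kappa$ is constant, this also holds for $j=q$.*

*Proof* We may assume that $X=Feasi(Q)$ is nonempty and that $\dim Q\ge1$. We work in the affine hull of $Q$. Let $U$ be an open neighbourhood of $X$. By Proposition 3, it suffices to find a compact neighbourhood $X'\subset U$ of $X$ with the stated vanishing.

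Let $\Pi(x,r)$ be given by (2) with every $D_i$ replaced by $D_i+r$. It increases strictly from $0$ to $1$ in $r$. By compactness, we can choose a small $r_0>0$ and then $p'>p$ such that

$$\Pi(\cdot,r_0)>p'\ \text{ on }X,\qquad \Pi(\cdot,r_0)<p'\ \text{ on }Q\setminus U. \tag{19}$$

Take $m'$ from the hypothesis. We make three perturbations, each small enough to preserve (19).

First, we make $\kappa$ smooth and convex, with its values near $Q$ in the original interval $\kappa(Q)$. A constant $\kappa$ is left unchanged. Otherwise, approximate $\kappa$ uniformly by a maximum of finitely many affine functions. Smooth this maximum by a log-sum-exp, and contract the result slightly towards the midpoint of the interval.

Second, we enlarge $Q$ to a convex body $Q'\not\ni0$ with smooth boundary that contains $Q$ in its interior. The equation $\Pi(x,R(x))=p'$ defines a smooth function $R$ near $Q'$.

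Third, we add one small vector $w$ to all the $\mu_i$, keeping the rows in class $m'$. This adds $w^Tx$ to $R$. By Sard's theorem, almost every $w$ makes $R$ satisfy the hypotheses of Proposition 2. We move $r_0$ slightly to make it a regular value.

By (19), the set $X'=\{x\in Q':R(x)\le r_0\}$ is a compact neighbourhood of $X$ inside $U$.

Consider a point that contributes a cell in Proposition 2, and let $\mathcal N$ be the negative space of the corresponding Hessian. Every nonzero $\nu\in\mathcal N$ satisfies $\dot R=0$ and $\ddot R<0$. This is clear at an interior point. At a boundary point, $\nabla R$ points inward and $Q'$ is convex, so the Hessian of $R|_{\partial Q'}$ dominates $\nabla^2R$ on the tangent space.

Let $G(x,r)$ denote $H(g(x),\kappa(x))$, computed at level $p'$ with right-hand sides $D_i+r$. Then $G(x,R(x))=1$ and $\partial_rG<0$. Differentiating twice, we find that $\dot G=0$ and $\ddot G<0$ on $\mathcal N\setminus\{0\}$, where $r$ is held fixed.

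If in addition $\dot\kappa=0$, then, with $k=\kappa(x)$ frozen in the $a_i$,

$$\sum_i\dot a_i=0,\qquad \sum_i\ddot a_i=\ddot G-\partial_kH\,\ddot\kappa<0.$$

Hence $\dim\mathcal N\le q+1$, and $\dim\mathcal N\le q$ if $\kappa$ is constant.

The set $X'$ is a manifold with corners, and $Q'$ is contractible. Therefore $\check H^j(X')\cong H^{j+1}(Q',X')$. This group vanishes when $j+1$ exceeds the dimensions of all attached cells. □

## 4 Universality results for elliptically distributed chance constraints

Our examples use the rows

$$\mu_i=-m_0w_i,\qquad \Sigma_i=w_iw_i^T+\delta I,\qquad D_i=D_0>0, \tag{20}$$

where $0\le m_0\le m$, $\delta>0$ and $w_i^Tx>0$ on $Q$. They are of class $m$, because

$$\mu_i^T\Sigma_i^{-1}\mu_i=\frac{m_0^2\|w_i\|^2}{\|w_i\|^2+\delta}.$$

As $\delta\to0$, the function $g_i$ converges in $C^2$ near $Q$ to

$$\gamma_i(x)=m_0+\frac{D_0}{w_i^Tx}.$$

The next lemma hides an arbitrary function in a strongly convex one, a device familiar from d.c. programming [16].

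**Lemma 8** *Let $K\ge2$ and $\omega\ge0$. Suppose that $\kappa_0=\mathcal K\circ\gamma$ is defined on $Q$ and takes its values in an open interval $J\subset(0,1)$. Suppose also that, on $Q$, the matrix $\nabla^2\kappa_0-\omega\nabla\kappa_0\nabla\kappa_0^T$ is positive definite along the affine hull of $Q$. Then every closed $A\subset Q$ is the feasibility set of an instance with rows (20) and a smooth $\kappa$ having the same two properties. Moreover, $\delta$ and $\max_Q|\kappa-\kappa_0|$ can be taken arbitrarily small.*

*Proof* By Proposition 1, there is a smooth $\chi\ge0$ with zero set $A$. Put

$$\kappa=\mathcal K\circ g+\eta\chi.$$

For small $\delta,\eta>0$, this function is $C^2$-close to $\kappa_0$, so both properties persist. By (7), a point $x\in Q$ is feasible exactly when $\chi(x)=0$. □

**Theorem 1** *Let $1/2\le p<F(m)$, and let $Q\subset\mathbb R^n\setminus\{0\}$ be compact and convex. There is $k_0\in(0,1)$ with the following property. For every $\omega\ge0$ and every closed $A\subset Q$, there is an instance of class $m$, with $n$ rows and smooth $\kappa$, such that $Feasi(Q)=A$ and, on $Q$,*

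$$\nabla^2\kappa\succeq\omega\nabla\kappa\nabla\kappa^T,\qquad \frac{k_0}2\le\kappa\le1,\qquad \frac1{2n}\le\alpha_i\le1-\frac1{2n}.$$

*Proof* Choose $k_0$ so small that $m_0=F^{-1}(p^{n^{-k_0}})$ is at most $m$. Then $m_0>0$ and $\mathcal K(m_0,\dots,m_0)=k_0$.

The linear forms that are positive on $Q$ make up a nonempty open set. Choose a basis $w_1,\dots,w_n$ in this set. By (6), as $D_0\to0$,

$$\kappa_0(x)=k_0+D_0\,\frac{L'(m_0)}{n\log n}\sum_{i=1}^n\frac1{w_i^Tx}+O(D_0^2)$$

in $C^2$ near $Q$. The sum has Hessian $2\sum_iw_iw_i^T/(w_i^Tx)^3$, which is uniformly positive definite on $Q$. On the other hand, $\nabla\kappa_0\nabla\kappa_0^T=O(D_0^2)$.

For small $D_0$, the hypotheses of Lemma 8 therefore hold with $J=(k_0/2,1)$. The matrix inequality holds in all directions of $\mathbb R^n$, and the perturbation in that lemma preserves this. Finally, the weights $\alpha_i$ tend uniformly to $1/n$ as $D_0,\delta,\eta\to0$. □

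**Remark 1** The constant in the curvature condition (37) of [12] is a function of $p$ and of bounds on $\kappa$ and the $\alpha_i$. The bounds in Theorem 1 do not depend on $\omega$, so we may take $\omega$ to be the constant computed from them. The hypotheses of the joint convexity argument in [12, Section 3.3] then hold. Here we use the actual bounds on the weights, rather than the a priori estimates (43)–(44) of [12].

**Theorem 2** *Consider an instance of class $m$ with convex $\kappa$, at a level $p\ge1/2$. The numbers $n$ and $K$ are arbitrary.*

1. *Under Assumption 2, there is $j_0$, depending only on $F$ and $m$, such that $p\ge F(m)$ implies $\check H^j(Feasi(Q))=0$ for all $j\ge j_0$.*
2. *Let $F=\Phi$ and $d\ge2$. If $p\ge p_d(m,\kappa(x))$ for all $x\in Q$, then $\check H^j(Feasi(Q))=0$ for all $j\ge d-1$. If $\kappa$ is constant, this also holds for $j=d-2$.*

*Proof* Let $p'\in(p,1)$. In the first case, $p'\ge F(m')$ for some $m'\in(m,m+1]$, and Lemmas 3 and 7 apply. In the second case, continuity and compactness give $m'>m$ with $p'>p_d(m',k)$ for all $k\in\kappa(Q)$. Lemmas 6 and 7 then apply. □

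The second statement is sharp in every dimension. As soon as it allows a sphere, every closed set occurs.

**Theorem 3** *Let $F=\Phi$ and $p\ge1/2$, and let $I\subset(0,1]$ be an interval of positive length. Let $Q$ have dimension $d\ge2$ and an affine hull that avoids the origin. Among instances of class $m$ with convex $\kappa:Q\to I$, the following are equivalent.*

1. *Every closed subset of $Q$ is a feasibility set.*
2. *The relative boundary of $Q$ is a feasibility set.*
3. *$p<p_d(m,k)$ for some $k\in I$.*

*When these hold, $d$ rows suffice.*

*Proof* Clearly 1 implies 2. The relative boundary is a $(d-1)$-sphere, so 2 implies 3 by Theorem 2.

Assume 3. By continuity, we may take $k$ in the interior of $I$. The number $t_0=\Phi^{-1}(p^{d^{-k}})$ satisfies $0<t_0<\tau(m,k)$. Choose $m_0\in[0,m]$ with

$$m_0<t_0<\tau(m_0,k).$$

If $t_0>m$, take $m_0=m$. Otherwise, take $m_0$ slightly smaller than $t_0$. Put

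$$s_0=\frac1{t_0-m_0},\qquad a(s)=\Big(\frac{y(m_0+1/s)}\varepsilon\Big)^{1/k}.$$

Formula (8) gives

$$a(s_0)=\frac1d,\qquad a'(s_0)>0,\qquad a''(s_0)=\big(1-kB_{m_0}(t_0)\big)\frac{a'(s_0)^2}{a(s_0)}<0. \tag{21}$$

Let $\mathbf 1=(1,\dots,1)$, and consider near $s_0\mathbf 1$ the function

$$\Theta(s_1,\dots,s_d)=\mathcal K(m_0+1/s_1,\dots,m_0+1/s_d).$$

It equals $k$ at $s_0\mathbf 1$. We claim that its Hessian there is positive definite. By permutation symmetry, it suffices to check $\mathbf 1^\perp$ and $\mathbb R\mathbf 1$ separately.

For nonzero $\nu\perp\mathbf 1$, we have $\dot\Theta=0$. Differentiating $H=1$ twice gives

$$a''(s_0)\|\nu\|^2+\frac{\log d}k\,\ddot\Theta=0,$$

so $\ddot\Theta>0$. On the diagonal,

$$\Theta(s\mathbf 1)=\frac{\log\varepsilon+L(m_0+1/s)}{\log d}.$$

This has a positive second derivative, because $L'>0$ and $L''\ge0$. The claim follows.

Choose a ball around $s_0\mathbf 1$, inside the positive orthant, on which $\nabla^2\Theta\succ0$ and $\Theta$ stays in the interior of $I$. Choose an affine bijection from the affine hull of $Q$ to $\mathbb R^d$ that maps $Q$ into this ball. Since the hull avoids the origin, the bijection has the form $x\mapsto(w_1^Tx,\dots,w_d^Tx)$. Lemma 8, with $D_0=1$ and $\omega=0$, gives 1. □

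Call a level $p\in[1/2,1)$ **universal** for $(Q,m)$ if every closed subset of $Q$ is the feasibility set of an instance of class $m$ with convex $\kappa$.

**Corollary 1**

1. *Under Assumption 2, there is $d_0=d_0(F,m)$ such that, whenever $\dim Q\ge d_0$, the level $p$ is universal if and only if $p<F(m)$.*
2. *For normal rows, one can take $d_0=8$ for every $m$. If $2\le\dim Q\le7$ and the affine hull of $Q$ avoids the origin, then some level $p>\Phi(m)$ is universal.*
3. *For normal rows, the threshold (4) satisfies $1-\Phi(m)<e^2(1-p^*)$.*

*Proof* The first statement follows from Theorem 1 and from Theorem 2 applied to the relative boundary of $Q$.

For the second, (16) gives

$$\frac{\log p_d(m,k)}{\log\Phi(m)}=\exp(k\log d-\ell).$$

If $d\ge8$, then $\log d>2$. By (15), $p_d(m,k)<\Phi(m)$ for every $k$, so Theorem 2 excludes a $(d-1)$-sphere at all levels $p\ge\Phi(m)$. If $d\le7$, then $\log d<2$. By (15), $p_d(m,k)>\Phi(m)$ for small $k$, and Theorem 3 applies.

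For the third, replace $L$ by $\tilde L=-\log(1-\Phi)$ in the definitions of $\beta$, $S$ and $b$. By Lemma 4,

$$\tilde\beta=\tilde L'-t\ge0,\qquad 2\tilde S=\tilde L'^2-P\le2S<0.$$

The first identity in (13) still holds, so $\tilde b'>1/2$. Also $\tilde b(0+)=0$. Since $t^*(t^*-m)=2$, we have $\tilde b(\tilde L(t^*)-\tilde L(m))=1$. Therefore $\tilde L(t^*)-\tilde L(m)<2$. □

We finish with constant parameters, for which the domain takes over the role of $\kappa$.

**Theorem 4** *Let $F=\Phi$, $p\ge1/2$, $k\in(0,1]$ and $d\ge1$. Among instances of class $m$ with $\kappa\equiv k$ and arbitrary $n$, $K$, $Q$, the following are equivalent.*

1. *Every nonempty compact subset of $\mathbb R^d$ is homeomorphic to a feasibility set.*
2. *The $(d-1)$-sphere is homeomorphic to a feasibility set.*
3. *$p<p_{d+1}(m,k)$.*

*Proof* Again 1 implies 2, and 2 implies 3 by Theorem 2.

Assume 3. Construct $m_0$, $s_0$ and $a$ as in (21), with $d+1$ in place of $d$. Take the rows (20) with $n=K=d+1$, $D_0=1$ and $w_i$ the coordinate vectors.

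As $\delta\to0$, the function $G(x)=H(g(x),k)$ converges in $C^2$ near $s_0\mathbf 1$ to $\sum_ia(x_i)$. Hence, for small $\delta$, there is an open ball in the positive orthant on which $G$ is strictly concave, has nonzero gradient and takes the value $1$.

The level set $\{G=1\}$ in this ball contains a $d$-dimensional disc. Embed the given compact set in the disc, call its image $A$, and let $Q$ be the convex hull of $A$. Every point of $Q\setminus A$ is a nontrivial convex combination of points of $A$, so $G>1$ there. Thus $Feasi(Q)=A$. □

**Example 1** Take normal rows and $m=2$. The convexity threshold (4) is $p^*\approx0.9969$, and every level in $[1/2,\Phi(2))$ is universal, where $\Phi(2)\approx0.977$. For independent rows, (14) gives $\tau\approx2.730$, so $p_{16}\approx0.9505$ and $p_{17}\approx0.9475$. At $p=0.95$, their feasibility set can be homeomorphic to a 14-sphere. It cannot be homeomorphic to a 15-sphere, however many rows and variables are used.

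## 5 Conclusion

We have located the level at which the Gumbel–Hougaard model (2) stops restricting the shape of its feasibility set. For normal rows of class $m$, convex $\kappa$, $p\ge1/2$ and $\dim Q\ge8$, this level is exactly $\Phi(m)$. Within the range $p\ge1/2$, the risk allowed by the convexity theorem of [12] therefore cannot be multiplied by $e^2$ uniformly over this class, even if convexity is weakened to connectedness.

Our examples have nearly singular scale matrices, and their probability functions stay close to $p$ on $Q$. We have not determined the universality thresholds under a bound on the condition numbers of the $\Sigma_i$, or the critical dimension for Student rows.
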